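\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem*{thms}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\Complex}{\mathbb C}
\newcommand{\ex}{\mathbb E}
\newcommand{\Normal}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cx}{\le_{\rm cx}}
\newcommand{\eps}{\varepsilon}

\title{On the Overdispersion of Hamiltonian Monte Carlo\\ with Random Gaussian Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Hamiltonian Monte Carlo in which every trajectory follows its own randomly drawn quadratic potential, and ask whether the output can be less dispersed than the Gaussian target of the mean potential. It cannot, provided that the integration time is fixed and less than half of the shortest period: after centering, the limit distribution dominates the target in the convex order. This holds in every dimension, with no commutativity assumption, for the exact motion and for leapfrog. The excess variance also bounds the error of the mean and the Wasserstein error. For the exact motion the half period is sharp. For a randomized integration time, and for the Langevin diffusion, even the covariance inequality can fail at arbitrarily short times.
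\end{abstract}

\section{Introduction}
\label{sec:intro}

When the potential energy is a sum over a large data set, the cost of Hamiltonian Monte Carlo (HMC) can be reduced by running each trajectory on a random batch of the data. The potential of the batch is an unbiased estimate of the true one, but the samples are biased~\cite{Betancourt}. Lu and Nowicki~\cite{LN} study the Gaussian version of this algorithm (GHMC), in which the potentials are random quadratic functions, as in Bayesian linear regression. They derive the recursion for means and covariances and obtain convergence in distribution. In one dimension, with the time adjusted to each potential so that the contraction factor is not random, they also compute the limit variance. This raises a question about the algorithm with a fixed time: \emph{does its error have a sign?} A sampler that can only overstate uncertainty is safer to use than one that can err either way.

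We answer this in Theorem~\ref{thm:limit}. If no trajectory completes half of an oscillation, then every convex function has at least as large an expectation under the centered limit as under the centered target. In particular, no variance and no absolute central moment of order at least one is underestimated, in any direction. No bound on the dimension or the condition number is needed, and the fluctuations of the potential need not be small. Proposition~\ref{prop:mean} then shows that one number, the total excess variance, controls the whole error. Theorem~\ref{thm:fail} shows that the conclusion depends on the specific dynamics. It fails past the half period. It also fails, however short the times are, if a coin chooses between two integration times in the ratio $2:3$, or if the Hamiltonian motion is replaced by the Langevin diffusion.

The closest earlier results concern stochastic gradient Langevin dynamics, whose variance inflation on Gaussian targets is well known~\cite{VZT,MHB}. Brosse, Durmus and Moulines~\cite{BDM} give its exact covariance in linear regression, with random Hessians. That update is a single leapfrog step. It is affine in the potential, so the batch only adds centered noise to the full-data update. A related heating effect appears in~\cite{CFG}, where gradient errors are modelled by white noise. A whole trajectory, in contrast, depends nonlinearly on the batch Hessian, and its average is not the full-data trajectory. Error bounds for subsampled dynamics, such as~\cite{JLL,PW}, concern the size of the bias and not its sign. We know of no earlier one-sided comparison for trajectories with noncommuting random Hessians, even for covariances. Our route to the convex order is a Gaussian coupling, a criterion due to Jourdain and Pag\`es~\cite[Theorem~1.1]{JP}; see~\cite{Gueant} for recent progress on it. The new ingredients are the choice of the Gaussian to be coupled and the construction of the coupling, which rests on a Stieltjes representation of $\arccos^2$.

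\medskip
In Sec.~\ref{sec:one} we describe the motion and prove a one-step inequality, Theorem~\ref{thm:one}. In Sec.~\ref{sec:limit} we pass to the limit distribution, estimate the error of its mean, and construct the counterexamples.

\section{Gaussian HMC with a Random Potential}
\label{sec:one}

We begin with the formulae for the motion and then prove the matrix inequality on which the positive results rest. Throughout, $\preceq$ is the order of positive semidefinite matrices, and a scalar added to a matrix stands for that multiple of $I$.

\subsection{The exact and the leapfrog motion}

The potential is $U(q)=\frac12q^\top Fq-b^\top q$ with $F\succeq0$. If $F$ is invertible, it defines the target $\Normal(F^{-1}b,F^{-1})$. A step of GHMC draws a momentum $p$ from a fixed auxiliary distribution $\Normal(p_0,G^{-1})$, moves $(q,p)$ for a fixed time $t$, and keeps the new position.

Substitute $q=tG^{1/2}q'$ and $p=p_0+G^{-1/2}p'$, and measure time in units of $t$. This replaces $(F,b)$ by $(t^2G^{1/2}FG^{1/2},\,tG^{1/2}b)$ and reduces the problem to
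\[
t=1,\qquad p\sim\Normal(0,I),
\]
which we assume from now on. The convex order is preserved by linear maps, and $F$ need not commute with $G$. In the original variables, conditions on the eigenvalues of $F$ become conditions on those of $t^2GF$.

We treat together the exact motion, for which we put $h=0$, and $L\ge2$ leapfrog steps of size $h=1/L$. A leapfrog step is a half step in $p$, a full step in $q$ and a half step in $p$. There is no Metropolis adjustment. Define
\[
\Theta=\frac2h\arcsin\Big(\frac h2\sqrt F\Big),\qquad
\lambda_h=\frac4{h^2}\sin^2\frac{\pi h}2,\qquad
\phi(c)=\frac{\sin^2(h\arccos c)}{h^2},\quad -1\le c\le1 .
\]
For $h=0$ these mean $\Theta=\sqrt F$, $\lambda_0=\pi^2$ and $\phi=\arccos^2$. The condition $F\prec\lambda_h$ is equivalent to $\Theta\prec\pi$. Removable singularities of scalar functions are always filled in by continuity.

\begin{prop}[The motion]\label{prop:motion}
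If $0\preceq F\prec\lambda_h$, the new position is $Cq+Bp+Db$, where
\[
C=\cos\Theta,\qquad B=\big((I-C^2)\phi(C)^{-1}\big)^{1/2},\qquad D=(I-C)F^{-1}.
\]
Moreover, $\phi(C)=F-\frac{h^2}4F^2$.
\end{prop}

\begin{proof}
This is a standard computation. Diagonalize $F$ and take an eigenvalue $\lambda>0$, with $\theta$ the corresponding eigenvalue of $\Theta$. Put $\beta^2=\lambda-h^2\lambda^2/4$, $\beta>0$. For $h>0$ we have $\cos h\theta=1-h^2\lambda/2$ and $\sin h\theta=h\beta$, so that $\beta^2=\phi(\cos\theta)$. A leapfrog step acts on $(q-b/\lambda,p)$ by
\[
\begin{pmatrix}\cos h\theta&\beta^{-1}\sin h\theta\\-\beta\sin h\theta&\cos h\theta\end{pmatrix}.
\]
The $L$-th power is the same matrix with $\theta$ in place of $h\theta$. The exact motion has this form too, with $\beta=\theta=\sqrt\lambda$. The case $\lambda=0$ follows by continuity.
\end{proof}

From now on the pair $(F,b)$ is random, and a bar denotes expectation.

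\begin{asm}\label{asm}
Almost surely $0\preceq F\prec\lambda_h$. Moreover, $\bar F\succ0$ and $\ex|b|^2<\infty$.
\end{asm}

The distribution that we wish to sample is that of the mean potential, namely $\Normal(m,\bar F^{-1})$ with $m=\bar F^{-1}\bar b$. We call it the \emph{true target}. The individual matrices $F$ may be singular, as they are for small batches. Since $\sin\Theta$ and $F$ have the same kernel and $\bar F\succ0$, we have
\begin{equation}\label{eq:contr}
\bar C^2\preceq\ex[C^2]\prec I .
\end{equation}

\subsection{A Gaussian that spreads, one step}

The true target is not a suitable comparison for a single step, because one step started from it can lower a variance (Remark~\ref{rem:onestep}). We use instead the covariance
\[
\Gamma=\phi(\bar C)^{-1},
\]
which is positive definite by~\eqref{eq:contr}. It is the stationary covariance for the nonrandom potential whose cosine matrix is $\bar C$.

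\begin{thm}\label{thm:one}
Under Assumption~\ref{asm} the following hold.
\begin{enumerate}
\item[(i)] $\Gamma^{-1}\preceq\bar F-\frac{h^2}4\bar F^2$. If $h=0$, equality holds only when $F$ is almost surely constant.
\item[(ii)] There is a bounded random matrix $M$, which is a function of $F$, such that
\[
\ex M=I\qquad\text{and}\qquad C\Gamma C+B^2\succeq M\Gamma M^\top\quad\text{almost surely.}
\]
\end{enumerate}
\end{thm}

The proof occupies the rest of this section. We use the notation
\[
Y=I+C,\qquad\Delta=C-\bar C=Y-\bar Y,\qquad g(1+c)=\frac{1-c}{\phi(c)} .
\]
Then $0\prec Y\preceq2$, and
\begin{equation}\label{eq:basic}
B^2=Yg(Y),\qquad g(\bar Y)=(2-\bar Y)\Gamma,\qquad\bar C\Gamma\bar C+\bar Yg(\bar Y)=\Gamma .
\end{equation}
For $s>0$ let $R_s=(\bar Y+s)^{-1}$. Two applications of the resolvent identity give
\begin{equation}\label{eq:res}
(Y+s)^{-1}=R_s-R_s\Delta R_s+R_s\Delta(Y+s)^{-1}\Delta R_s .
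\end{equation}
We also need the classical fact that the reciprocal of a Stieltjes function is a complete Bernstein function.

\begin{thms}[Theorems 6.2 and 7.3 in~\cite{SSV}]
Let $\rho\ne0$ be a positive measure on $(0,\infty)$ with $\int(1+s)^{-1}\rho(ds)<\infty$, and let $r(x)=\int(x+s)^{-1}\rho(ds)$. Then there are $a,a'\ge0$ and a positive measure $\nu$ on $(0,\infty)$ with $\int(1+s)^{-1}\nu(ds)<\infty$ such that
\[
\frac1{r(x)}=a+a'x+\int\frac x{x+s}\,\nu(ds),\qquad x>0 .
\]
\end{thms}

\begin{lem}[Integral representation]\label{lem:rep}
There are $a\ge0$ and a positive measure $\nu$ on $(0,\infty)$, with $\int(1+s)^{-1}\nu(ds)<\infty$, such that
\begin{equation}\label{eq:g}
g(x)=a+\int\frac x{x+s}\,\nu(ds),\qquad0<x\le2 .
\end{equation}
Moreover, $\phi(\bar C)\preceq\ex\phi(C)$. If $h<\frac12$, equality holds only when $\Delta=0$ almost surely.
\end{lem}

\begin{proof}
If $h=\frac12$, then $\phi(c)=2(1-c)$ and $g=\frac12$, and there is nothing to prove. Otherwise let $u=2h\in[0,1)$ and $\sigma=\sin(\pi u)/(\pi u)>0$, where formulae at $u=0$ are read as limits. Euler's integral
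\[
\int_0^\infty\frac{x^u\,dx}{1+2x\cos\theta+x^2}=\frac\pi{\sin\pi u}\cdot\frac{\sin u\theta}{\sin\theta},\qquad0<\theta<\pi,
\]
with $x=e^y$ and $c=\cos\theta$, gives
\[
-\phi'(c)=\frac{2\sin u\theta}{u\sin\theta}=2\sigma\int_0^\infty\frac{\cosh uy}{\cosh y+c}\,dy .
\]
Integrate over $[c,1]$, using $\phi(1)=0$, and then integrate by parts in $y$. The boundary terms vanish because $u<1$, and we obtain
\[
\phi(c)=2\sigma\int_0^\infty\cosh(uy)\log\frac{\cosh y+1}{\cosh y+c}\,dy
=(1-c)\int_0^\infty\frac{w(y)\,dy}{\cosh y+c},
\]
where $w(y)=2\sigma u^{-1}\sinh(uy)\tanh(y/2)>0$. Let $\rho$ be the image of $w(y)\,dy$ under $s=\cosh y-1$. Then $\phi(c)=(1-c)r(1+c)$ with $r$ as in the quoted theorem, and $g=1/r$. Since $\rho$ has infinite mass, $xr(x)\to\infty$ as $x\to\infty$. Hence $a'=0$, which is~\eqref{eq:g}.

The same representation reads $\phi(C)=\int\big((2+s)(Y+s)^{-1}-I\big)\rho(ds)$. By~\eqref{eq:res} and $\ex\Delta=0$,
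\[
\ex\phi(C)-\phi(\bar C)=\int(2+s)\,R_s\,\ex\big[\Delta(Y+s)^{-1}\Delta\big]R_s\,\rho(ds).
\]
The right side is positive semidefinite, and it vanishes only if $\Delta=0$ almost surely.
\end{proof}

Let $T_s=sR_s$ and $K_s=I-T_s=\bar YR_s$. These matrices commute with $\bar Y$ and $\Gamma$, but in general not with $\Delta$.

\begin{lem}[Completing the square]\label{lem:square}
Define
\[
W=\frac12\Delta\Gamma\bar Y+\frac12\int T_s\Delta K_s\,\nu(ds),\qquad
\Xi=\Delta\Gamma\Delta+\int T_s\Delta(Y+s)^{-1}\Delta T_s\,\nu(ds).
\]
Then
\begin{equation}\label{eq:square}
C\Gamma C+B^2=\Gamma+W+W^\top+\Xi\qquad\text{and}\qquad\Xi\succeq W\Gamma^{-1}W^\top .
\end{equation}
\end{lem}

\begin{rem}
Since $\ex W=0$ and $\Xi\succeq0$, the identity in~\eqref{eq:square} already gives
\begin{equation}\label{eq:cov1}
\ex[C\Gamma C+B^2]\succeq\Gamma ,
\end{equation}
which would suffice to compare covariances. The lower bound on $\Xi$ is what gives the convex order.
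\end{rem}

\begin{proof}
Both integrands are $O((1+s)^{-1})$, since $Y\succ0$, so the integrals converge.

\smallskip\noindent
{\bf The identity:}
We have $Y^2(Y+s)^{-1}=Y-s+s^2(Y+s)^{-1}$, and likewise for $\bar Y$. Thus~\eqref{eq:res} gives
\[
Y^2(Y+s)^{-1}-\bar Y^2R_s=\Delta-T_s\Delta T_s+T_s\Delta(Y+s)^{-1}\Delta T_s .
\]
Integrate this against $\nu$, expand $C\Gamma C$ around $\bar C$, and use~\eqref{eq:basic} and~\eqref{eq:g}. The result is
\[
C\Gamma C+B^2=\Gamma+\Big\{\Delta\Gamma\bar C+\bar C\Gamma\Delta+a\Delta+\int(\Delta-T_s\Delta T_s)\,\nu(ds)\Big\}+\Xi .
\]
Since $T_s+K_s=I$,
\[
\Delta-T_s\Delta T_s=\tfrac12(\Delta K_s+T_s\Delta K_s)+\tfrac12(\Delta K_s+T_s\Delta K_s)^\top .
\]
Also $a+\int K_s\,\nu(ds)=g(\bar Y)=\Gamma(I-\bar C)$. So the expression in braces is the sum of
\[
\Delta\Gamma\big(\bar C+\tfrac12(I-\bar C)\big)+\frac12\int T_s\Delta K_s\,\nu(ds)=W
\]
and its transpose.

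\smallskip\noindent
{\bf The inequality:}
For vectors $v$ and $v'$ write
\begin{align*}
v^\top Wv'={}&\tfrac12\big(\Gamma^{1/2}\Delta v\big)^\top\big(\Gamma^{1/2}\bar Yv'\big)\\
&+\frac12\int\big((Y+s)^{-1/2}\Delta T_sv\big)^\top\big((Y+s)^{1/2}K_sv'\big)\,\nu(ds).
\end{align*}
The Cauchy--Schwarz inequality gives $(v^\top Wv')^2\le(v^\top\Xi v)(v'^\top\Pi v')$, where
\[
4\Pi=\bar Y\Gamma\bar Y+\int K_s(Y+s)K_s\,\nu(ds).
\]
We have $Y\preceq2$, and $(2+s)x/(x+s)\le2$ for $0\le x\le2$. Therefore
\[
K_s(Y+s)K_s\preceq(2+s)K_s^2\preceq2K_s .
\]
As $\int K_s\,\nu(ds)\preceq g(\bar Y)=(2-\bar Y)\Gamma$, it follows that
\[
4\Pi\preceq\big(\bar Y^2+2(2-\bar Y)\big)\Gamma=4\Gamma-\bar Y(2-\bar Y)\Gamma\preceq4\Gamma .
\]
Now take $v'=\Gamma^{-1}W^\top v$. Both $v^\top Wv'$ and $v'^\top\Gamma v'$ then equal $v^\top W\Gamma^{-1}W^\top v$, so this number is at most $v^\top\Xi v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
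By Lemma~\ref{lem:rep} and Proposition~\ref{prop:motion},
\[
\Gamma^{-1}=\phi(\bar C)\preceq\ex\phi(C)=\bar F-\tfrac{h^2}4\ex[F^2]\preceq\bar F-\tfrac{h^2}4\bar F^2 .
\]
If $h=0$, equality forces $C$, and hence $F=\phi(C)$, to be constant. This proves (i). For (ii) put $M=I+W\Gamma^{-1}$. The matrix $W$ is a fixed linear function of $\Delta$, so $M$ is bounded and $\ex M=I$. By Lemma~\ref{lem:square},
\[
M\Gamma M^\top=\Gamma+W+W^\top+W\Gamma^{-1}W^\top\preceq C\Gamma C+B^2 .\qedhere
\]
\end{proof}

\section{The Limit Distribution}
\label{sec:limit}

Sec.~\ref{sec:multi} contains the comparison with the true target, and Sec.~\ref{sec:mean} applies it to the error of the mean. Sec.~\ref{sec:fail} shows that the comparison fails for three nearby algorithms. Sec.~\ref{sec:uni} gives explicit examples in one dimension.

\subsection{Convex order in the multivariate case}
\label{sec:multi}

Draw independent copies $(F_k,b_k)$ of $(F,b)$ and, independently, momenta $p_k$. The algorithm is the random difference equation
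\[
X_k=C_kX_{k-1}+B_kp_k+D_kb_k .
\]
Driving two copies by the same randomness shows that a step contracts the Wasserstein distance $\mathcal W_2$ by the factor $\|\ex[C^2]\|^{1/2}$, which is less than $1$ by~\eqref{eq:contr}. Hence there is a unique invariant distribution with finite second moment, and $X_k$ converges to it in $\mathcal W_2$ from every square integrable $X_0$. Let $X_\infty$ have this distribution, with mean $\mu$ and covariance $\Sigma$.

For the centered position $x=q-\mu$, a step is
\begin{equation}\label{eq:centered}
x\mapsto Cx+Bp+\eta,\qquad\eta=D(b-F\mu).
\end{equation}
By stationarity,
\begin{equation}\label{eq:stat}
\ex\eta=0,\qquad\Sigma=\ex\big[C\Sigma C+B^2+\eta\eta^\top\big].
\end{equation}
We write $X\cx X'$ if $\ex f(X)\le\ex f(X')$ for every convex $f:\Real^d\to\Real$, and use the same symbol for distributions.

\begin{thm}\label{thm:limit}
Under Assumption~\ref{asm},
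\[
\Normal(0,\bar F^{-1})\;\cx\;\Normal\Big(0,\big(\bar F-\tfrac{h^2}4\bar F^2\big)^{-1}\Big)\;\cx\;\Normal(0,\Gamma)\;\cx\;X_\infty-\mu .
\]
In particular $\Sigma\succeq\bar F^{-1}$. The equality $\Sigma=\bar F^{-1}$ holds if and only if the motion is exact and $(F,b)$ is almost surely constant.
\end{thm}

The second distribution in the chain is the centered limit of the same algorithm run on the mean potential. Thus discretization and subsampling err in the same direction.

\begin{proof}
Adding independent centered noise increases a distribution in the convex order. So centered Gaussians with ordered covariances are ordered, and the first two inequalities follow from Theorem~\ref{thm:one}(i).

Let $Z\sim\Normal(0,\Gamma)$ be independent of $(F,b,p)$, and let $f$ be convex and Lipschitz. Given $(F,b)$, the vectors $CZ+Bp$ and $MZ$ are centered Gaussians with covariances $C\Gamma C+B^2\succeq M\Gamma M^\top$. Therefore
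\[
\ex f(CZ+Bp+\eta)\ge\ex f(MZ+\eta)\ge\ex f\big(\ex[MZ+\eta\mid Z]\big)=\ex f(Z).
\]
In terms of the Markov operator $\mathcal Pf(x)=\ex f(Cx+Bp+\eta)$ of~\eqref{eq:centered}, this says that $\ex\,\mathcal Pf(Z)\ge\ex f(Z)$. The function $\mathcal Pf$ is again convex and Lipschitz. Hence the sequence $\ex\,\mathcal P^kf(Z)$ is nondecreasing, and its limit is $\ex f(X_\infty-\mu)$. Every convex function on $\Real^d$ is an increasing limit of convex Lipschitz functions, so monotone convergence gives the third inequality.

Taking $f(x)=(v^\top x)^2$ gives $\Sigma\succeq\Gamma\succeq\bar F^{-1}$. If $\Sigma=\bar F^{-1}$, then Theorem~\ref{thm:one}(i) shows that $h=0$ and $F$ is constant. In that case $C\Sigma C+B^2=\Sigma$, so $\eta=0$ by~\eqref{eq:stat}. As $D$ is invertible, $b=F\mu$ is constant too. The converse is the invariance of the target under exact HMC.
\end{proof}

\subsection{The error of the mean}
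\label{sec:mean}

The limit mean $\mu=(I-\bar C)^{-1}\ex[Db]$ usually differs from $m$. However, the algorithm cannot move the mean without also inflating the variance. We measure lengths in the norm of the true target, $|v|_*^2=v^\top\bar Fv$, and define the total excess variance
\[
\mathcal E=\tr(\bar F\Sigma)-d .
\]
It is nonnegative by Theorem~\ref{thm:limit}.

\begin{prop}[Excess variance bounds the error]\label{prop:mean}
Under Assumption~\ref{asm},
\[
|\mu-m|_*^2\le\mathcal E\qquad\text{and}\qquad
\mathcal W_{2,*}^2\big(X_\infty,\Normal(m,\bar F^{-1})\big)\le2\,\mathcal E,
\]
where $\mathcal W_{2,*}$ is the Wasserstein distance for the norm $|\cdot|_*$.
\end{prop}

\begin{proof}
Let $\omega^2$ be an eigenvalue of $F$, $\omega\ge0$, and let $\theta\in[\omega,\pi)$ be the corresponding eigenvalue of $\Theta$. We have $2\sin(\theta/2)\le\omega$; for leapfrog this follows from $|\sin Lx|\le L|\sin x|$. Hence
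\[
2\le\frac{\omega^2}{1-\cos\theta}\le\frac{\omega^2}{1-\cos\omega}\le2+\omega .
\]
For the last inequality, note that $\omega^2/(1-\cos\omega)$ is convex on $[0,\pi]$, because $x/\sin x$ has nonnegative Taylor coefficients. Its values at the endpoints are $2$ and $\pi^2/2<2+\pi$. We conclude that
\[
(D^{-1}-2)^2\preceq F,\qquad I-C^2\preceq2(I-C)\preceq F .
\]
Put $v=m-\mu$. Since $\ex\eta=0$, we have $\bar Fv=\ex[b-F\mu]=\ex[(D^{-1}-2)\eta]$. By the Cauchy--Schwarz inequality, $|v|_*^2\le|v|_*(\ex|\eta|^2)^{1/2}$, so $|v|_*^2\le\ex|\eta|^2$.

Next let $V=\Sigma-\Gamma\succeq0$. From~\eqref{eq:stat} and~\eqref{eq:cov1} we get $V-\ex[CVC]\succeq\ex[\eta\eta^\top]$. Taking traces and using $\Gamma\succeq\bar F^{-1}$,
\[
\ex|\eta|^2\le\tr\big(V(I-\ex[C^2])\big)\le\tr(V\bar F)\le\mathcal E .
\]
This proves the first claim.

By Strassen's theorem~\cite{Strassen}, two distributions in convex order admit a martingale coupling. So we can couple $X_\infty$ with $Z\sim\Normal(0,\bar F^{-1})$ in such a way that $\ex[X_\infty-\mu\mid Z]=Z$. Then $\ex|X_\infty-\mu-Z|_*^2=\mathcal E$, and $\ex|X_\infty-(m+Z)|_*^2=\mathcal E+|v|_*^2\le2\mathcal E$.
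\end{proof}

\subsection{Long times, random times and the Langevin diffusion}
\label{sec:fail}

Theorem~\ref{thm:limit} might suggest that any sampler which is exact for a fixed potential becomes overdispersed when the potential is randomized. We show that this is false. Let $b=0$ and $F\succ0$, draw $F$ afresh at each step, and consider three kinds of step:
\begin{enumerate}
\item[(a)] exact GHMC for time $1$;
\item[(b)] exact GHMC for time $2$ or $3$, chosen by a fair coin independent of $F$;
\item[(c)] the Langevin diffusion $dq=-Fq\,ds+\sqrt2\,dw_s$, solved exactly for time $1$.
\end{enumerate}
Randomizing the time, as in (b), is a standard recommendation~\cite{Neal}. It is equivalent to multiplying the kinetic energy by a random scalar. Step (c) is a version of the switched diffusion of~\cite{JLL} with regular switching times.

\begin{thm}\label{thm:fail}
Let $J\subset(0,\infty)$ be a nonempty open interval. In case (a), assume that $J\not\subset(0,\pi^2)$. In each of the three cases there are a dimension $d$ and a random matrix $F$, taking two equally likely values with spectra in $J$, such that the chain converges and its limit covariance satisfies
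\[
v^\top\Sigma v<v^\top\bar F^{-1}v\qquad\text{for some }v\in\Real^d .
\]
\end{thm}

Together with Theorem~\ref{thm:limit}, this says that exact GHMC is overdispersed for all random Hessians with spectra in $J$ \emph{if and only if} $J\subset(0,\pi^2)$. For (b) and (c) no interval has this property. Taking $J$ close to $0$ makes the times arbitrarily short on the scale of the potentials.

All three steps have the form $x\mapsto Cx+\zeta$, where $C=c(F)$ and $\zeta$ is conditionally a centered Gaussian with covariance $(I-C^2)F^{-1}$. The entire function $c(x)$ is $\cos\sqrt x$ in case (a), one of $\cos2\sqrt x$ and $\cos3\sqrt x$ in case (b), and $e^{-x}$ in case (c). For $z>0$ define
\begin{gather*}
\kappa(x,y)=\ex[c(x)c(y)],\qquad A(x,y)=x\,\frac{\kappa(x,y)-\kappa(z,y)}{x-z},\\
k_z(x,y)=1+\frac{A(x,y)+A(y,x)}{1-\kappa(x,y)},
\end{gather*}
where the expectation is over the coin, if there is one. Below, $x^*$ is the complex conjugate of $x$.

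\begin{lem}[A necessary condition]\label{lem:kernel}
Let $\Omega\ne\Complex$ be a simply connected domain, symmetric about the real axis, on which $\kappa(x,x^*)<1$. Let $z\in J\subset\Omega$. Suppose that $\Sigma\succeq\bar F^{-1}$, in every dimension, whenever $F$ takes two equally likely values with spectra in $J$. Then the matrix $\big(k_z(x_i,x_j^*)\big)_{i,j}$ is positive semidefinite for all $x_1,\dots,x_n\in\Omega$.
\end{lem}

\begin{proof}
For such $F$ we have $\ex[C^2]\prec I$, so the chain converges as in Sec.~\ref{sec:multi}. By the Cauchy--Schwarz inequality, $|\kappa|<1$ on $\Omega\times\Omega$, so $k_z$ is holomorphic there.

\smallskip\noindent
{\bf Points of $J$:}
Let $x_1,\dots,x_n\in J$, $x_0=z$ and $\Lambda=\operatorname{diag}(x_0,\dots,x_n)$. Let $N$ have the entries $N_{0i}=N_{i0}=x_i$ for $i\ge1$, and zeros elsewhere. Take $F=\Lambda\pm\eps N$ with $\eps$ small. The stationarity equation for $S=\Sigma-\Lambda^{-1}$ is
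\begin{equation}\label{eq:S}
S-\ex[CSC]=\ex[V-CVC],\qquad V=F^{-1}-\Lambda^{-1}.
\end{equation}
We have $V=\mp\eps V_1+\eps^2V_2+O(\eps^3)$, where $V_1=\Lambda^{-1}N\Lambda^{-1}$ and $V_2=V_1N\Lambda^{-1}$. For $i,j\ge1$, the entries $(V_1)_{0j}$ and $(V_2)_{ij}$ all equal $1/z$. By the formula for the derivative of a matrix function~\cite[Sec.~V.3]{Bhatia}, $C=c(\Lambda)\pm\eps C'+O(\eps^2)$. The entries of $C'$ vanish except for
\[
C'_{i0}=C'_{0i}=x_i\,\frac{c(x_i)-c(z)}{x_i-z},\qquad i\ge1 .
\]
On the right side of~\eqref{eq:S} the terms of order $\eps$ cancel. The coefficient of $\eps^2$ is
\[
\ex\big[V_2-c(\Lambda)V_2c(\Lambda)+C'V_1c(\Lambda)+c(\Lambda)V_1C'\big],
\]
and for $i,j\ge1$ its $(i,j)$ entry is
\begin{equation}\label{eq:coef}
z^{-1}\big(1-\kappa(x_i,x_j)+A(x_i,x_j)+A(x_j,x_i)\big).
\end{equation}
As $\eps\to0$, the linear map $S\mapsto S-\ex[CSC]$ tends to entrywise multiplication by $1-\kappa(x_i,x_j)$, which is invertible. Hence $\eps^{-2}S_{ij}\to k_z(x_i,x_j)/z$ for $i,j\ge1$. Since $S\succeq0$, the claim holds for points of $J$.

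\smallskip\noindent
{\bf Points of $\Omega$:}
Positivity of an analytic kernel propagates, a classical principle in Loewner's theory (see~\cite{Donoghue}). We include the argument. Let $\psi$ be the conformal map of the unit disc onto $\Omega$ with $\psi(0)=z$ and $\psi'(0)>0$. By uniqueness it commutes with conjugation. On the bidisc,
\[
k_z(\psi(u),\psi(v))=\sum_{i,j\ge0}\gamma_{ij}u^iv^j
\]
with real symmetric coefficients. This kernel is positive semidefinite for real $u,v$ near $0$. Apply divided differences of orders $0,\dots,\ell$ in both variables and let the nodes tend to $0$. This shows that $(\gamma_{ij})_{i,j\le\ell}\succeq0$ for every $\ell$. Hence each kernel $\sum_{i,j\le\ell}\gamma_{ij}u^i(v^*)^j$ is positive semidefinite on the disc, and so is their limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
It suffices to contradict the conclusion of Lemma~\ref{lem:kernel}, and we are free to shrink $J$. In cases (a) and (b) we have $\kappa(x,x)<1$ on each interval $I_n=(n^2\pi^2,(n+1)^2\pi^2)$. We may assume that the closure of $J$ lies in one of them, with $n\ge1$ in case (a). A thin rectangle around any compact subinterval of $I_n$ containing $J$ can serve as $\Omega$. So any finite set of points of $I_n$ may be tested.

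\smallskip\noindent
{\bf Case (a):}
Fix $z\in J$. Then
\[
k_z(x,x)=1+\frac{2x}{x-z}\cdot\frac{c(x)\big(c(x)-c(z)\big)}{1-c(x)^2}.
\]
Let $x\downarrow n^2\pi^2$. The factor $2x/(x-z)$ has a strictly negative limit, because $n\ge1$. The numerator of the second factor tends to $1-(-1)^nc(z)>0$, and its denominator tends to $0$ from above. Hence $k_z(x,x)\to-\infty$.

\smallskip
In the other two cases we find $x_1,x_2$ such that $k_z(x_i,x_j^*)=1+\alpha_i+\alpha_j$ with real $\alpha_1\ne\alpha_2$. The determinant of this $2\times2$ matrix is $-(\alpha_1-\alpha_2)^2<0$.

\smallskip\noindent
{\bf Case (b):}
Take $\sqrt{x_1}=n\pi+\pi/6$ and $\sqrt{x_2}=n\pi+5\pi/6$. At both points $\cos2\sqrt x=\frac12$ and $\cos3\sqrt x=0$. They are the only points of $I_n$ where $\cos2\sqrt x=\frac12$. For $z\in J\setminus\{x_1,x_2\}$ we get $\kappa(x_i,x_j)=\frac18$ and
\[
\alpha_i=\frac{x_i}{x_i-z}\cdot\frac{1-2\cos2\sqrt z}7 .
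\]
The second factor is nonzero and $x\mapsto x/(x-z)$ is injective, so $\alpha_1\ne\alpha_2$.

\smallskip\noindent
{\bf Case (c):}
Here $\kappa(x,y)=e^{-x-y}$, and we let $\Omega$ be the right half plane. Fix $z\in J$ and take $x_1=z$ and $x_2=z+2\pi\mathrm i$. Then $\kappa(x_i,x_j^*)=e^{-2z}$, and $\alpha_1=-z/(e^{2z}-1)$ while $\alpha_2=0$.
\end{proof}

The proof gives no estimate of the dimension or of the size of the variance deficit.

\begin{rem}[One step from the true target]\label{rem:onestep}
The right side of~\eqref{eq:S} is the change of covariance in one step started from $\Normal(0,\bar F^{-1})$. In case (a), put $e(x)=x(c(x)-c(z))/(x-z)$. Then $z$ times~\eqref{eq:coef} equals
\[
1+e(x_i)e(x_j)-(e-c)(x_i)\,(e-c)(x_j).
\]
The functions $1$, $e$ and $e-c$ are linearly independent on every interval, since $c$ is not rational. So this matrix has a negative eigenvalue for three suitable points, even when $J\subset(0,\pi^2)$. A variance can therefore drop below its true value at the first step, although by Theorem~\ref{thm:limit} it cannot be below that value in the limit.
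\end{rem}

\subsection{The univariate case}
\label{sec:uni}

For $d=1$ and $b=0$, the limit variance for each of the steps (a)--(c) is
\[
\Sigma=\frac{\ex[\tau(F)]}{\ex[F\tau(F)]},\qquad\tau(x)=\frac{1-\kappa(x,x)}x .
\]
If $\tau$ decreases on the range of $F$, Chebyshev's association inequality gives $\Sigma\ge1/\bar F$. This is so on $(0,\pi^2)$ in case (a), on $(0,\pi^2/9)$ in case (b), and on $(0,\infty)$ in case (c). The same argument applies, coordinate by coordinate, to commuting Hessians. The short-time failures in Theorem~\ref{thm:fail} are therefore caused by noncommutativity.

Just past the half period, a failure is already visible on the line. Let $F$ take the values $\pi^2$ and $\lambda\in(\pi^2,4\pi^2)$ in case (a). The first value acts as $x\mapsto-x$, so the limit is exactly $\Normal(0,1/\lambda)$, and $1/\lambda<1/\bar F$.

\begin{rem}
The convex order in Theorem~\ref{thm:limit} cannot be replaced by a comparison of the probabilities of all centered intervals. Take the exact motion with $b=0$, and let $F=\pi^2/4$ with probability $\delta$ and $F=0$ otherwise. The limit is the mixture
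\[
\sum_{n\ge0}\delta(1-\delta)^n\,\Normal(0,\,n+4/\pi^2).
\]
As $\delta\to0$, its density at the origin is asymptotic to $\sqrt{\delta/2}$. This exceeds $\sqrt{\pi\delta/8}$, the density of the true target at the origin.
\end{rem}

\end{document}
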